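# Faster Implementations of the r-Flip Neighborhoods for the MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract:** A round of r-flip local search for MAX SAT must find a better assignment within r flips, or show that there is none. Let n be the number of variables, m the number of clauses, t the largest number of clauses containing one variable, and l the largest clause length. For r = 3, Yagiura and Ibaraki obtained one-round time $O(ml^3+t^2l^2n)$ in the worst case and $O(m+t^2n)$ in expectation. A later method, which stores all connected flip sets, makes $O((tl)^r)$ updates per round. We improve on both, for fixed r, after preprocessing, and ignoring polylogarithmic factors in n, m and the largest weight. For $r\ge2$, an elementary algorithm has worst-case one-round time $t^rl^{r-1}$. For $r\ge3$ and integer weights, a deterministic algorithm has worst-case one-round time $(tl)^{r-\varepsilon}$ and memory size $n(tl)^{r-1-\varepsilon}$. Here $\varepsilon>0$ is an absolute constant, and one may take $\varepsilon=1/240$ for bounded weights. At a uniformly random assignment, a variant of the second algorithm has expected one-round time $t^{r-\varepsilon}$, whatever the clause lengths.

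**Keywords:** MAX SAT, local search, neighborhood, dynamic data structure.

## 1 Introduction

An instance of MAX SAT consists of 0-1 variables $x_j$, $j\in N=\{1,\dots,n\}$, and nonempty clauses $C_i$ with weights $w_i\ge0$, $i\in M=\{1,\dots,m\}$. No variable occurs twice in a clause. The goal is to maximize the total weight $f(v)$ of the clauses satisfied by $v\in\{0,1\}^n$. Each variable occurs in at most t clauses, and each clause has at most l literals.

Local search (LS) with the *r-flip neighborhood* moves from v to a solution in the set $NB_r(v)$ of assignments at Hamming distance at most r. In one *round*, an implementation receives a move and updates its memory. It then returns a better solution in the neighborhood of the new assignment, or reports correctly that none exists. The solution returned need not be the best one. The moves received may be arbitrary flips of at most r variables, including nonimproving ones. Throughout the paper, r is a constant.

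Yagiura and Ibaraki [12] restricted the 2 and 3-flip neighborhoods while preserving the test for local optimality. Their worst-case one-round time is $O(n+ml+tl^2)$ for r = 2. For r = 3, both the time and the memory size are $O(ml^3+t^2l^2n)$ in the worst case, and $O(m+t^2n)$ in expectation when v is uniformly random. Szeider [10] showed that the search is W[1]-hard with parameter r, and fixed-parameter tractable when t and l are bounded.

Chicano, Whitley and Sutton [3] made the one-round time independent of n by storing the gain of every flip set that is connected in the co-occurrence graph. For fixed r, the counting argument for this method (see the proofs in [4, Section 3.3]) gives $O(n(tl)^{r-1})$ stored gains and $O((tl)^r)$ updates per move. These are slightly sharper than the bounds stated there, and they are the best earlier bounds of this form that we know. Enumeration of connected sets also underlies the algorithm of Garvardt et al. [6] for Max c-Cut.

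We give two deterministic implementations that do less work than this enumeration. Let W be the largest weight, and let $\tilde O$ hide factors polynomial in $\log(n+m+W)$.

The first implementation works for $r\ge2$ and has worst-case one-round time $\tilde O(t^rl^{r-1})$ (Theorem 3.1). It saves a factor of l by elementary means.

The second is our main result (Theorem 3.2). For $r\ge3$ and integer weights, it has

$$\text{worst-case one-round time }\tilde O((tl)^{r-\varepsilon})\quad\text{and memory size }\tilde O(n(tl)^{r-1-\varepsilon}),$$

where $\varepsilon>0$ is an absolute constant. Thus it lowers the exponent of t even for MAX 2-SAT. Its preprocessing takes $\tilde O(n(tl)^2)$ time for r = 3 and $\tilde O(n(tl)^{r-1-\varepsilon})$ time for $r\ge4$. Under the probabilistic assumption of [12], the dependence on l can be removed (Theorem 3.3). Table 1 compares the bounds for r = 3. Corollary 3.1 shows that, up to polylogarithmic factors, the four bounds of [12, Theorem 3.2] are improved even when t is large compared with n.

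Table 1: Bounds for r = 3. The rows containing ε assume integer weights.

| | one-round time | memory size |
|---|---|---|
| worst case, [12] | $O(ml^3+t^2l^2n)$ | $O(ml^3+t^2l^2n)$ |
| worst case, method of [3, 4] | $\tilde O((tl)^3)$ | $O(n(tl)^2)$ |
| worst case, Theorem 3.1 | $\tilde O(t^3l^2)$ | $O(nt^2l)$ |
| worst case, Theorem 3.2 | $\tilde O((tl)^{3-\varepsilon})$ | $\tilde O(n(tl)^{2-\varepsilon})$ |
| uniform v, [12] | $O(m+t^2n)$ | $O(m+t^2n)$ |
| uniform v, Theorem 3.3 | $\tilde O(t^{3-\varepsilon})$ | $\tilde O(nt^{2-\varepsilon})$ |

For general weights we use the truly subcubic (min,+)-product, first obtained by Alman and Vassilevska Williams [1], in the versions of [2, 9]. For bounded weights, an older algorithm of Czumaj and Lingas [5] suffices. These algorithms solve static problems on dense graphs, whereas our graph may be sparse and its weights change at every move. We therefore cover the connected flip sets by sparse and dense *cells* of small overlap. In each dense cell, we compute a restricted neighborhood that remains valid after many changes.

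## 2 Preliminaries

We use the notation of [12]. Let $VI_i$ be the set of indices of the variables in $C_i$, and let $P_i(v)\subseteq VI_i$ correspond to its true literals. We identify variables with their indices. Let $v\updownarrow S$ be the result of flipping $S\subseteq N$. The *flip gain* $\Delta f(v,S)=f(v\updownarrow S)-f(v)$ is the sum over $i\in M$ of

$$\Delta f_i(v,S)=w_i\bigl([P_i(v)=\emptyset]-[S\cap VI_i=P_i(v)]\bigr),\tag{1}$$

where brackets denote indicators. For disjoint A and T, the *relative gain* is

$$\Delta f(v,T\mid A)=\Delta f(v,A\cup T)-\Delta f(v,A).$$

Arithmetic on weights has unit cost, and all dictionaries are balanced search trees. We maintain the numbers $|P_i(v)|$. For $|S|\le r$, formula (1) can then be evaluated in $\tilde O(1)$ time, and $\Delta f(v,S)$ in $\tilde O(t)$ time.

Put $d=tl$. Two distinct variables are *adjacent* if they share a clause. The set $\Gamma(j)$ of neighbors of j has fewer than d elements, and we write $\Gamma(X)=\bigcup_{j\in X}\Gamma(j)$. Counting rooted spanning trees shows that a variable lies in $O(d^{k-1})$ connected sets of size $k\le r$.

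A move *affects* the at most rt clauses that contain a flipped variable, and it *touches* all variables of these clauses. The set of touched variables is denoted by U, so $|U|\le rd$.

**Lemma 2.1** *(a) If $A,T_1,T_2$ are disjoint and no variable of $T_1$ is adjacent to one of $T_2$, then*
$$\Delta f(v,T_1\cup T_2\mid A)=\Delta f(v,T_1\mid A)+\Delta f(v,T_2\mid A).$$
*(b) A move with $T\cap U=\emptyset$ does not change $\Delta f(v,T\mid A)$.*

**Proof:** Only clauses meeting T contribute to $\Delta f(v,T\mid A)$. In (a), no clause meets both $T_1$ and $T_2$. In (b), no clause meeting T is affected. □

We also need two known results.

**Lemma 2.2** ([12, Subsection 3.1]) *For $S\ne\emptyset$, let*
$$g(v,S)=\sum_{i:\,P_i(v)\subseteq S\subseteq VI_i}(-1)^{|S|-|P_i(v)|+1}w_i .$$
*Then $\Delta f(v,S)=\sum_{\emptyset\ne S'\subseteq S}g(v,S')$. The values $g(v,S)$ with $|S|\le r$ can be updated after a move by $O(tl^r)$ dictionary operations.*

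Only subsets of clauses need to be stored. Hence this dictionary has size $O(ntl^{r-1})$ and is built in $\tilde O(ntl^{r-1})$ time. A move can change $g(v,S)$ only if $S\subseteq U$.

**Lemma 2.3** *(a) There is a constant $\delta_0>0$ such that the (min,+)-product of two real $s\times s$ matrices can be computed deterministically in $\tilde O(s^{3-\delta_0})$ time* [2, Section 4]. *For integer entries of absolute value $s^{O(1)}$, one may take $\delta_0=0.0036$* [9, Theorem 1.3].

*(b) In a graph with s vertices and real vertex weights, a triangle of maximum weight can be found deterministically in $O(s^{2.4})$ time* [5].

We set $\delta=\min\{\delta_0,0.15\}$ in general, $\delta=0.0036$ if $W=d^{O(1)}$, and $\delta=0.15$ in the further special case $W=O(1)$. In each case, let $\varepsilon=\delta/36$.

## 3 LS Implementation with Relative Gains

Subsection 3.1 describes the memory structure shared by both implementations. Subsection 3.2 gives the first implementation, and Subsections 3.3–3.5 give the second. Subsection 3.6 treats the average case.

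### 3.1 Storage of the Flip Gains

A *candidate* is a pair (A,T) of disjoint sets with $T\ne\emptyset$ and $|A\cup T|\le r$. It stands for flipping $A\cup T$. We call A its *anchor* and T its *tail*. Empty anchors and repeated candidates are allowed.

Candidates are kept in a *table*. For each anchor A in use, the table stores $\Delta f(v,A)$ and a search tree of the tails T, ordered by $\Delta f(v,T\mid A)$. We call these two kinds of numbers the *stored gains*. A further tree orders the anchors by $\Delta f(v,A)+\max_T\Delta f(v,T\mid A)$. Inserting or deleting a candidate, changing a stored gain, and reading a best candidate each take $\tilde O(1)$ time.

For each variable j, we list the anchors containing j and the candidates whose tails contain j. The length of this list is the *load* of j. An anchor counts only once, however many tails it has.

**Lemma 3.1** *Suppose that all loads are at most $\lambda$, where $\lambda\ge1$. Then the table has size $O(n\lambda)$. A move changes at most $rd\lambda$ stored gains, all of which occur in the lists of the touched variables.*

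**Proof:** Every candidate appears in some list, because its tail is nonempty. The second claim follows from Lemma 2.1(b), applied to $\Delta f(v,T\mid A)$ and to $\Delta f(v,A\mid\emptyset)$. □

### 3.2 Restriction for Long Clauses

For each clause with $|P_i(v)|\le r$, draw an arc labeled i from every $j\in P_i(v)$ to every other variable of $VI_i$. In the resulting directed multigraph, out-degrees are at most d, while in-degrees are at most rt. A *flip tree* is a set of at most r variables, together with arcs that form a spanning tree on it when directions are ignored. The next lemma extends the sign argument used for r = 2 in [12, Lemma 3.5].

**Lemma 3.2** *If $NB_r(v)$ contains a better solution, then the vertex set of some flip tree has positive gain.*

**Proof:** Take an inclusion-minimal S with $|S|\le r$ and $\Delta f(v,S)>0$. Suppose that S splits into nonempty sets $S_1,S_2$ with no arc between them. We claim that every clause satisfies

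$$\Delta f_i(v,S)\le\Delta f_i(v,S_1)+\Delta f_i(v,S_2).\tag{2}$$

Equality holds if the clause misses $S_1$ or $S_2$, so assume that it meets both.

Case 1 ($P_i(v)=\emptyset$): All three terms equal $w_i\ge0$.

Case 2 ($P_i(v)\ne\emptyset$): If $S_1\cap VI_i=P_i(v)$, there would be an arc from $S_1$ to $S_2$. Hence $\Delta f_i(v,S_1)=0$ by (1), and likewise $\Delta f_i(v,S_2)=0$. The left side of (2) is nonpositive.

Summing (2) shows that $S_1$ or $S_2$ has positive gain, contrary to minimality. Thus S is spanned by a flip tree. □

We store one candidate for each flip tree. If the tree has at least two vertices and all its arcs point away from one vertex ρ, the anchor is $\{\rho\}$. Otherwise the anchor is empty. The remaining vertices form the tail.

**Lemma 3.3** *With these candidates, every load is $O(td^{r-2})$.*

**Proof:** A variable j lies in at most one anchor and in one single-vertex tree. Root any other tree whose tail contains j at j. At least one arc points toward the root, since otherwise j would be the anchor. There are O(1) oriented shapes of such trees. When a tree of a given shape is grown from j, an arc pointing away from the root has at most d choices. An arc pointing toward the root has at most $rt=O(d)$ choices. There are at most r − 1 arcs, which gives the bound. □

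**Theorem 3.1** *For every fixed $r\ge2$ and arbitrary nonnegative weights, the r-flip LS has a deterministic implementation with worst-case one-round time $\tilde O(t^rl^{r-1})$, memory size $O(nt(tl)^{r-2})$ and preprocessing time $\tilde O(nt^2(tl)^{r-2})$.*

**Proof:** By Lemma 3.2, it suffices to test whether a best candidate has positive gain. Lemmas 3.1 and 3.3 give the memory size. Computing each stored gain in $\tilde O(t)$ time gives the preprocessing time. A move is handled in three steps.

First, delete the O(d) arcs labeled by affected clauses, and the trees containing them. Each arc lies in $O(d^{r-2})$ trees, which are enumerated by growing them from the arc.

Second, for each affected clause, scan the lists of its variables. Once for each stored gain found, replace the old contribution of this clause by the new one, using (1). The clause contributes nothing to the other stored gains. This step takes $\tilde O(t\cdot l\cdot td^{r-2})$ time.

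Third, insert the O(d) new arcs of the affected clauses and the $O(d^{r-1})$ trees containing them. Their gains are computed in $\tilde O(t)$ time each.

The total is $\tilde O(td^{r-1})=\tilde O(t^rl^{r-1})$. □

### 3.3 Restriction of the Sparse Cells

From here through Lemma 3.9, we assume that $r\ge3$, that the weights are integers, and that

$$t>d^{2/5}.\tag{3}$$

We maintain the dictionary of Lemma 2.2, so each gain is available in $\tilde O(1)$ time. Let

$$q=d^{\varepsilon},\qquad b=\lceil d/q^6\rceil=\lceil d^{1-\delta/6}\rceil .$$

A cell will represent a family of flip sets of size r. It is *served* if the table contains a candidate whose gain is at least that of every set in this family. The costs stated for a cell include its insertions and deletions. They exclude the refreshing of stored gains, which is counted once for the whole table by Lemma 3.1.

A *sparse cell* is a triple $(Y,Q_1,Q_2)$ with $|Y|=r-2$ and with $Q_1,Q_2$ disjoint from Y. The sets $Q_1$ and $Q_2$ may overlap. The cell represents all sets $Y\cup\{a_1,a_2\}$ with distinct $a_1\in Q_1$ and $a_2\in Q_2$, and it *involves* the variables of $Y\cup Q_1\cup Q_2$.

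Each sparse cell comes with an integer $p\ge1$, its *width*, and at most p *hubs* in $Q_1\cup Q_2$. We require that, after the hubs are removed, each variable of $Q_1$ has at most p neighbors in $Q_2$, and vice versa. The remaining adjacent pairs are given as a list.

**Lemma 3.4** *A sparse cell of width p can be served at a cost of $\tilde O(p\,|U\cap(Q_1\cup Q_2)|)$ per move. For each involved variable, it needs $O(p)$ load and memory, and $\tilde O(p)$ preprocessing time.*

**Proof:** For each hub a, store $(Y\cup\{a\},\{c\})$ for all $c\in(Q_1\cup Q_2)\setminus\{a\}$. Now remove the hubs from $Q_1$ and $Q_2$. Keep each $Q_e$ sorted by $\Delta f(v,\{a\}\mid Y)$, breaking ties by index. Let $L_e$ consist of its p + 2 largest elements, or of all its elements if there are fewer. Store $(Y,\{a_1,a_2\})$ for all adjacent pairs in $Q_1\times Q_2$ and for all pairs of distinct variables in $L_1\times L_2$.

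It remains to consider distinct, nonadjacent $a_1\in Q_1$ and $a_2\in Q_2$. If $a_1\notin L_1$, then $|L_1|=p+2$, so some member of $L_1$ is neither equal nor adjacent to $a_2$. By Lemma 2.1(a), substituting it for $a_1$ does not decrease the gain. Doing the same for $a_2$ yields a stored candidate. Hence the cell is served.

There are at most p + 1 anchors, and each variable lies in O(p) tails. After a move, only touched variables need to be repositioned in the sorted orders, by Lemma 2.1(b). Each repositioning exchanges at most one element of each $L_e$, and so causes O(p) insertions and deletions. □

### 3.4 Restriction of the Dense Cells

A *dense cell* is a pair (X,K) of disjoint sets with $|X|=r-3$ and $|K|=O(d)$. It represents the sets $X\cup T$, where T is a *triple*, that is, a three-element subset of K. It involves the variables of $X\cup K$. For $T\subseteq K$ with $1\le|T|\le3$, let

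$$h(T)=\sum_{X'\subseteq X}g(v,X'\cup T),\qquad \phi(T)=\sum_{\emptyset\ne T'\subseteq T}h(T').$$

Lemma 2.2 gives $\phi(T)=\Delta f(v,T\mid X)$.

A triple is *special* if it lies in a clause. The function h vanishes on all other triples. By (3), there are $O(d\cdot tl^2)=O(d^3/t)=O(d^{13/5})$ special triples, and they can be listed in $\tilde O(d^{13/5})$ time.

A *snapshot* $\tilde h$ is a copy of h on singletons, pairs and special triples, extended by zero to the other triples. Different entries may have been read at different solutions v. Define $\tilde\phi$ from $\tilde h$ as φ is defined from h. Every snapshot satisfies

$$|\tilde h(T)|\le 2^rW\cdot|\{i\in M:\ T\subseteq VI_i\}|.\tag{4}$$

A *core* is a set $B\subseteq K$ with $|B|\le1$. The next lemma finds, for all cores at once, small sets that offer good triples even after many variables have been excluded. It combines the sunflower argument familiar from kernelization with the block-by-block triangle search of Vassilevska Williams and Williams [11].

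**Lemma 3.5** *Given a snapshot, one can compute in $\tilde O(d^{3-\delta/3})$ total time a set $R_B\subseteq K\setminus B$ of size O(b) for every core B, with the following property. Let $D\subseteq K$ have size at most 4b, and let $T\supseteq B$ be a triple disjoint from $R_B$. Then there is a triple $T'\supseteq B$ such that*

$$T'\setminus B\subseteq R_B\setminus D\quad\text{and}\quad\tilde\phi(T')\ge\tilde\phi(T).$$

**Proof:** We make two passes. In the first, every ordered triple $(a_1,a_2,a_3)$ of distinct variables is assigned the core $B=\emptyset$. In the second, it is assigned $B=\{a_1\}$. The following description applies to either pass.

Suppose that each core B has an integer threshold $\tau_B$. We build a family $\mathcal F_B$ of triples that contain B and are pairwise disjoint outside B. An ordered triple with core B is *addable* if

- its $\tilde\phi$-value is at least $\tau_B$,
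- $|\mathcal F_B|\le4b$, and
- none of its variables outside B occurs in a member of $\mathcal F_B$.

Let $s=\lceil d^{1/3}\rceil$, and partition K into O(d/s) blocks of size at most s.

**Algorithm PACK**

Start with all families empty. For each ordered triple $(I_1,I_2,I_3)$ of blocks, not necessarily distinct, execute the following steps.

1. For each special triple $(a_1,a_2,a_3)\in I_1\times I_2\times I_3$, mark the pair $(a_1,a_3)$. Test $(a_1,c,a_3)$ for every $c\in I_2$, and add it to its family if it is addable.
2. While $I_1\times I_2\times I_3$ contains an addable triple whose pair $(a_1,a_3)$ is unmarked, find one and add it.
3. Erase the marks.

A triple that is not addable never becomes addable later. Hence none is addable at the end.

After the special triples are sorted by blocks, Step 1 takes $\tilde O(d^{13/5}s)=\tilde O(d^{3-1/15})$ time in total. This is within the required bound, since $\delta\le0.15$. Step 2 makes $O((d/s)^3)=O(d^2)$ unsuccessful searches and $O(db)=O(d^2)$ successful ones. We show that each search takes $\tilde O(d^{1-\delta/3})$ time.

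Case 1 (δ comes from Lemma 2.3(a)): For an unmarked pair $(a_1,a_3)$, the three-variable term is zero. Omitting braces, we have

$$\tilde\phi(a_1a_2a_3)=\bigl(\tilde h(a_1a_2)+\tilde h(a_2)\bigr)+\tilde h(a_2a_3)+\bigl(\tilde h(a_1)+\tilde h(a_3)+\tilde h(a_1a_3)\bigr).$$

Form matrices on $I_1\times I_2$ and $I_2\times I_3$ from the first two summands. Put $-\infty$, represented by a sufficiently negative integer, where the two indices coincide. In the first matrix, also put $-\infty$ where $a_2$ already occurs in $\mathcal F_B$. This is well defined because $a_1$ determines B.

The (max,+)-product gives, for every $(a_1,a_3)$, the best value over the permitted $a_2$. The threshold and the other conditions depend only on $(a_1,a_3)$. Scanning the product, and then $I_2$ for a witness, completes the search. By (4), the entries have absolute value O(tW), which is $s^{O(1)}$ when $W=d^{O(1)}$. The time is $\tilde O(s^{3-\delta})=\tilde O(d^{1-\delta/3})$.

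Case 2 ($W=O(1)$ and $\delta=0.15$): By (4), $\sum_{a'}|\tilde h(aa')|=O(d)$ for every a. Hence only $O(d^{1.95})$ pairs have $|\tilde h|>d^{0.05}$. At the start of PACK, test all ordered triples containing such a pair, adding those that are addable. This takes $\tilde O(d^{2.95})$ time, and these pairs can be ignored afterwards.

In each search, try all $O(d^{0.15})$ combinations of the three pair values. For each combination, form a tripartite graph on copies of $I_1,I_2,I_3$. Its edges are the pairs of distinct variables that have the prescribed value and are not excluded by a mark or by the last two conditions of addability. Give vertex a the weight $\tilde h(a)$, subtracting the relevant $\tau_B$ on $I_1$. This combination yields an addable triple exactly when the weight of a heaviest triangle plus the three prescribed values is nonnegative. By Lemma 2.3(b), the search takes $\tilde O(d^{0.15}s^{2.4})=\tilde O(d^{0.95})$ time.

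In both cases, PACK takes $\tilde O(d^{3-\delta/3})$ time.

We now choose the thresholds by simultaneous binary searches. Let $\Lambda=O(tW)$ be an integer bound on $|\tilde\phi|$. For each core, start with $\alpha_B=-\Lambda-1$, $\beta_B=\Lambda+1$ and $\mathcal F_B^-=\mathcal F_B^+=\emptyset$. Run PACK with $\tau_B=\lfloor(\alpha_B+\beta_B)/2\rfloor$. For each core with $\beta_B-\alpha_B>1$, set

$$(\alpha_B,\mathcal F_B^-):=(\tau_B,\mathcal F_B)\ \text{ if }|\mathcal F_B|=4b+1,\qquad(\beta_B,\mathcal F_B^+):=(\tau_B,\mathcal F_B)\ \text{ otherwise.}$$

After $O(\log(\Lambda+2))$ runs, every core has $\beta_B=\alpha_B+1$. Let $R_B$ consist of the variables outside B that occur in $\mathcal F_B^-\cup\mathcal F_B^+$.

Let $T\supseteq B$ be a triple disjoint from $R_B$. Then $\tilde\phi(T)<\beta_B$. This is clear if $\beta_B$ has its initial value. Otherwise it holds because T was not addable at the end of the run that produced $\mathcal F_B^+$. Hence $-\Lambda\le\tilde\phi(T)\le\alpha_B$, so $\alpha_B$ does not have its initial value. Therefore $\mathcal F_B^-$ contains 4b + 1 triples of value at least $\alpha_B$, pairwise disjoint outside B. One of them avoids D outside B, and we take it as T′. □

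We next use these sets while the solution changes. To obtain worst-case bounds, we rebuild them in the background, as in global rebuilding [7].

**Lemma 3.6** *A dense cell can be served at a worst-case cost of $\tilde O(bd\,|U\cap K|)$ per move, with $\tilde O(b^2d)$ memory and preprocessing time. It adds $O(b^2)$ to the load of each involved variable.*

**Proof:** A *version* of the cell records the set D of variables of K touched since the version was started. It takes a snapshot, applies Lemma 3.5, and stores the candidates

$$(X\cup\{a,a'\},\{c\}),\qquad a\in R_\emptyset\cup D,\quad a'\in R_{\{a\}}\cup D,\quad c\in K,\tag{5}$$

where $a,a',c$ are distinct. A move changes h(T) only if it touches all of T. Therefore

$$\tilde h(T)=h(T)\quad\text{whenever }T\not\subseteq D,\tag{6}$$

even if the snapshot was taken over several rounds.

We first show that (5) serves the cell when $|D|\le4b$. Let T be a triple maximizing the current φ. If T avoids $R_\emptyset\cup D$, Lemma 3.5 gives $T'\subseteq R_\emptyset\setminus D$ with $\tilde\phi(T')\ge\tilde\phi(T)$. By (6), T′ is also a maximizer. So we may assume that T contains some $a\in R_\emptyset\cup D$.

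If $T\setminus\{a\}$ meets $R_{\{a\}}\cup D$, then $X\cup T$ occurs in (5). Otherwise, apply Lemma 3.5 with $B=\{a\}$ to obtain a triple T′. By (6), the difference $\phi-\tilde\phi$ equals $h(\{a\})-\tilde h(\{a\})$ on both T and T′. Thus T′ is a maximizer, and $X\cup T'$ occurs in (5).

While $|D|\le4b$, a version has $O(b^2)$ anchors and $O(b^2d)$ candidates, and each variable lies in $O(b^2)$ tails. A new element of D creates O(bd) candidates and removes none. Since $d^{3-\delta/3}\le b^2d$, there is a bound $\kappa=\tilde O(b^2d)$ on the number of steps needed to delete one version and build another. This includes the insertions caused by the growth of D during the construction. Table and dictionary operations count as indivisible steps.

The *age* of a version is the sum of $|U\cap K|$ over the moves since its start. It is an upper bound on |D|. We keep one complete *active* version and one *successor* under construction. The first active version is built during preprocessing. Consider a move with $u=|U\cap K|>0$.

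Case 1 ($u>b$): Delete all versions, build an active version at once, and start a successor. This takes $O(\kappa)=O(u\kappa/b)$ steps.

Case 2 ($u\le b$): Update both sets D and insert the new candidates of the active version. Then spend $\lceil u\kappa/b\rceil$ steps on deleting the retired version, if there is one, and on building the successor. If no work remains, retire the active version, make the successor active, and start a new successor.

A successor is completed no later than the first move at which its age reaches b, and hence at an age below 2b. Its age then grows by less than 2b before it is replaced. Thus the active version always has $|D|\le4b$. At most three versions exist at a time, and all the stated bounds follow. □

### 3.5 Covering of the r-Flip Neighborhood

For $z\in N$, let

$$H(z)=\{a\in N:\ |\Gamma(a)\cap\Gamma(z)|\ge d/q^3\}.$$

The relation $a\in H(z)$ is symmetric. At most $d^2$ walks of length two start at z, so $|H(z)|\le q^3d$. Split H(z) into $O(q^3)$ *pieces* of size at most d. All these sets are computed in $\tilde O(nd^2)$ time and $O(nq^3d)$ space.

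A collection of cells is a *good cover* if it satisfies the following conditions.

(C1) Every connected set of size r is represented by some cell.

(C2) The sparse cells involving any one variable have total width $\tilde O(d^{r-1}/q)$.

(C3) Each variable is involved in $\tilde O(q^5d^{r-3})$ dense cells, and there are $\tilde O(nq^5d^{r-4})$ dense cells in all.

(C4) The cells, with their hubs and lists of adjacent pairs, can be constructed deterministically in $\tilde O(nd^2+nd^{r-1}/q)$ time and $\tilde O(nd^{r-1}/q)$ space.

We begin with r = 3. Call an adjacent pair $\{x,a\}$ *heavy* if $|\Gamma(x)\cap\Gamma(a)|\ge d/q^2$.

**Lemma 3.7** *In $\tilde O(nd^2)$ time and $\tilde O(nd)$ space, one can deterministically find a set $Z\subseteq N$ that contains a common neighbor of every heavy pair, has size $\tilde O(nq^2/d)$, and satisfies $|Z\cap\Gamma(x)|=\tilde O(q^2)$ for every x.*

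**Proof:** If $n<d/q^2$, no pair is heavy and we take $Z=\emptyset$. Otherwise, put each variable in Z independently with probability $\pi=\min\{1,q^2\ln(4n^2)/d\}$. Let

$$\Phi=\sum_{\{x,a\}\text{ heavy}}[Z\cap\Gamma(x)\cap\Gamma(a)=\emptyset]+\sum_E\frac{2^{|Z\cap E|}}{8n\,e^{\pi|E|}},$$

where E ranges over N and the n sets Γ(x). Each of the two sums has expectation at most 1/4. If $\Phi<1$, then every heavy pair has a common neighbor in Z, and $|Z\cap E|=O(\pi|E|+\log(8n))$ for every E. Such a set Z has the required properties.

We find one by the method of conditional expectations [8]. The conditional expectation of each term is a product with one factor per variable of its set, and is determined by O(1) counters. Deciding whether $z\in Z$ concerns $O(d^2)$ terms, which are found by scanning Γ(z) and its pairs. Logarithmic precision suffices, since we can afford a loss of 1/(4n) per decision. □

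**Lemma 3.8** *A good cover exists for r = 3.*

**Proof:** The dense cells are $(\emptyset,\Gamma(z)\cup J)$, for every $z\in Z$ and every piece J of H(z).

For each x, partition Γ(x) as follows. The set $E_0$ contains those a for which $\{x,a\}$ is not heavy. Every other a is put in one set $E_z$ with $z\in Z\cap\Gamma(x)\cap\Gamma(a)$. Thus $E_z\cup\{x\}\subseteq\Gamma(z)$. The sparse cells at x are

$$(\{x\},E_0,\Gamma(x))\qquad\text{and}\qquad(\{x\},\,E_z\setminus H(z'),\,E_{z'}\setminus H(z)),\quad z,z'\in Z\cap\Gamma(x),$$

where $z=z'$ is allowed.

In the first cell, each variable of $E_0$ has fewer than $d/q^2$ neighbors in Γ(x). Hence at most d/q variables of Γ(x) have more than d/q neighbors in $E_0$. Taking these as hubs gives width $\lceil d/q\rceil$. By the definition of H, the other cells have width $\lceil d/q^3\rceil$ with no hubs.

A connected set of size three has the form $\{x,a,a'\}$ with $a,a'\in\Gamma(x)$. If a or a′ lies in $E_0$, the first cell represents it. Otherwise, let $a\in E_z$ and $a'\in E_{z'}$. If $a'\in H(z)$, a dense cell of z represents the set. If $a\in H(z')$, a dense cell of z′ does. In the remaining case, the sparse cell of $(z,z')$ does. This proves (C1).

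Fix a variable j. At each neighbor x of j, it is involved in the first cell and in $\tilde O(q^2)$ other sparse cells, of total width $\tilde O(d/q)$. The cells at $x=j$ have total width $\tilde O(qd)$. This proves (C2).

The variable j lies in Γ(z) for $\tilde O(q^2)$ elements $z\in Z$, each of which has $O(q^3)$ dense cells. Moreover, there are $\tilde O(dq^2)$ walks of length two from j into Z. Each $z\in Z$ with $j\in H(z)$ is the end of at least $d/q^3$ of them. So there are $\tilde O(q^5)$ such z, and j lies in one piece for each. The total number of dense cells is $O(q^3|Z|)=\tilde O(nq^5/d)$. This proves (C3).

Finally, all sparse cells at x, with their hubs and adjacent pairs, are obtained in $\tilde O(d^2)$ time by examining the pairs in Γ(x). Each pair belongs to O(1) of these cells. The size of the output is bounded through (C2) and (C3), and (C4) follows. □

**Lemma 3.9** *A good cover exists for $r\ge4$.*

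**Proof:** For each connected X of size r − 3, each $y\in X$ and each piece J of H(y), take the dense cell

$$(X,\,(\Gamma(X)\cup J)\setminus X).$$

For each connected Y of size r − 2 and all $y,y'\in Y$, possibly equal, take the sparse cell

$$(Y,\ \Gamma(y)\setminus(Y\cup H(y')),\ \Gamma(y')\setminus(Y\cup H(y))).$$

It has width $\lceil d/q^3\rceil$ with no hubs.

Let S be connected and of size r. Choose two leaves $a,a'$ of a spanning tree of S, and let $y,y'$ be their neighbors in this tree. The set $Y=S\setminus\{a,a'\}$ is connected and contains y and y′. If $a\notin H(y')$ and $a'\notin H(y)$, a sparse cell represents S.

Otherwise, by symmetry, let $a'\in H(y)$. Since $|Y|\ge2$, a spanning tree of Y has a leaf $c\ne y$. The set $X=Y\setminus\{c\}$ is connected and contains y. Now $a,c\in\Gamma(X)$ and a′ lies in a piece of H(y), so a dense cell represents S. This proves (C1).

A variable j lies in or is adjacent to $O(d^{r-2})$ sets Y, which gives (C2). It lies in or is adjacent to $O(d^{r-3})$ sets X, each with $O(q^3)$ cells. It also lies in H(y) for at most $q^3d$ variables y, each of which belongs to $O(d^{r-4})$ sets X. Hence j is involved in $O(q^3d^{r-3})$ dense cells. There are $O(nq^3d^{r-4})$ dense cells in all, which gives (C3).

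For (C4), list all nonempty sets $\Gamma(a)\cap\Gamma(y)$ by sorting the $O(nd^2)$ walks of length two. This fits in the space bound because $r\ge4$. The adjacent pairs of a sparse cell are then read from these lists in $\tilde O(d/q^3)$ time per variable. The remaining work is $\tilde O(d)$ per cell. □

Combining the lemmas gives the main theorem.

**Theorem 3.2** *There is an absolute constant $\varepsilon>0$ with the following property. For every fixed $r\ge3$ and integer weights in $[0,W]$, the r-flip LS has a deterministic implementation with*

- *worst-case one-round time $\tilde O((tl)^{r-\varepsilon})$,*
- *memory size $\tilde O(n(tl)^{r-1-\varepsilon})$, and*
- *preprocessing time $\tilde O(n(tl)^2+n(tl)^{r-1-\varepsilon})$.*

*One may take $\varepsilon=10^{-4}$ if $W=(tl)^{O(1)}$, and $\varepsilon=1/240$ if $W=O(1)$.*

**Proof:** If $t\le d^{2/5}$, the three bounds of Theorem 3.1 are $\tilde O(d^{r-3/5})$, $O(nd^{r-8/5})$ and $\tilde O(nd^{r-6/5})$, which suffice. So assume (3).

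Store every nonempty connected set of size less than r as a candidate with empty anchor. Construct a good cover, serve its cells by Lemmas 3.4 and 3.6, and list for each variable the cells that involve it.

If a set of at most r variables has positive gain, then so does one of its connected components, by Lemma 2.1(a). That component is either stored or represented by a served cell. Conversely, every candidate is a flip of at most r variables. Thus a best candidate has positive gain exactly when v is not locally optimal.

By (C2), (C3) and $b=O(d/q^6)$, every load is

$$\tilde O\bigl(d^{r-2}+d^{r-1}/q+q^5d^{r-3}b^2\bigr)=\tilde O(d^{r-1}/q).$$

A round first updates g, in time $\tilde O(tl^r)=\tilde O(d^r/t^{r-1})=\tilde O(d^{r-4/5})$. It then refreshes the stored gains, in time $\tilde O(d^r/q)$ by Lemma 3.1. Next it processes the cells that involve touched variables. The cost per touched variable is

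$$\tilde O\bigl(d^{r-1}/q+q^5d^{r-3}\cdot bd\bigr)=\tilde O(d^{r-1}/q).$$

Finally, it reads a best candidate. Since $|U|\le rd$, the round takes $\tilde O(d^r/q)=\tilde O(d^{r-\varepsilon})$ time.

It remains to bound the memory and the preprocessing time. The dictionary for g needs $\tilde O(ntl^{r-1})=\tilde O(nd^{r-7/5})$ of each. The small connected sets and the sparse cells need $\tilde O(nd^{r-1}/q)$. The dense cells need $\tilde O(nq^5d^{r-4}\cdot b^2d)=\tilde O(nd^{r-1}/q^7)$. Adding (C4) completes the proof. □

### 3.6 Expected One-Round Time

As in [12], we now assume that the solution whose neighborhood is searched is uniformly distributed on $\{0,1\}^n$. No independence between rounds is needed.

**Theorem 3.3** *For every fixed $r\ge3$ and integer weights, the r-flip LS has a deterministic implementation that is always correct and uses $\tilde O(nt^{r-1-\varepsilon})$ memory. At a uniformly random solution, its expected one-round time is $\tilde O(t^{r-\varepsilon})$. Here ε is the constant of Theorem 3.2. One may take $\varepsilon=10^{-4}$ if $W=t^{O(1)}$, and $\varepsilon=1/240$ if $W=O(1)$.*

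**Proof:** Let $l_0=\lceil\log_2(2m^2n^{2r})\rceil$. Apply Theorem 3.2 to the clauses of length at most $l_0$, with $\min\{l,l_0\}=\tilde O(1)$ in place of l. Call a longer clause *exposed* if $|P_i(v)|\le r$. The number of exposed clauses is maintained in O(t) time per move.

If no clause is exposed, then by (1) the long clauses contribute nothing to any gain in $NB_r(v)$. The answer for the short clauses is therefore correct. Otherwise, we search all of $NB_r(v)$ directly, in $\tilde O(n^rm)$ time and O(1) extra space.

A long clause is exposed with probability at most $(r+1)n^r2^{-l_0}$. Hence some clause is exposed with probability $O(1/(n^rm))$, and the direct search adds only $\tilde O(1)$ to the expected time. □

**Corollary 3.1** *For r = 3, integer weights and all values of n, m, t and l, one can achieve worst-case one-round time $\tilde O(n(tl)^{2-\varepsilon/2})$ with the memory size of Theorem 3.2. At a uniformly random solution, one can achieve expected one-round time $\tilde O(nt^{2-\varepsilon/2})$ with the memory size of Theorem 3.3.*

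**Proof:** If $n\ge d^{1-\varepsilon/2}$, then $d^{3-\varepsilon}\le nd^{2-\varepsilon/2}$, and Theorem 3.2 applies. Otherwise, maintain only g and scan all sets of size at most three. Since $l\le n\le d$, the time is $\tilde O(n^3+tl^3)=\tilde O(n^2d)=\tilde O(nd^{2-\varepsilon/2})$. The memory size is $O(n^3+nt)=O(nd^{2-\varepsilon})$. For the expected bound, use this implementation for the short clauses in the proof of Theorem 3.3. □

## 4 Discussions about the Exponent

The constant ε is small. The following reduction shows that any saving of this kind also speeds up the weighted clique problem.

**Proposition 4.1** *Fix $r\ge3$ and $0<\eta\le1$. Suppose that the r-flip LS for MAX 2-SAT with polynomially bounded integer weights has preprocessing time $\tilde O(nt^{r-1})$ and one-round time $\tilde O(t^{r-\eta})$ under arbitrary moves. Consider a complete (r+1)-partite graph with k vertices per part and polynomially bounded integer edge weights. Then the existence of an (r+1)-clique of positive weight can be decided in $\tilde O(k^{r+1-\eta})$ time.*

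**Proof:** Let the parts be $V_0,\dots,V_r$ and the edge weights $c_{jj'}$. Take one variable per vertex. Put $\sigma_e=\sum_{j\in V_e}x_j$ and $\Lambda=1+\sum|c_{jj'}|$, and let

$$F(x)=\sum c_{jj'}x_jx_{j'}-\Lambda\Bigl((\sigma_0-1)^2+\sigma_1(\sigma_1-1)+\sum_{e=2}^r(\sigma_e-\sigma_1)^2\Bigr).$$

We have $-x_jx_{j'}=[\bar x_j\vee\bar x_{j'}]-1$ and $x_jx_{j'}=[\bar x_j\vee x_{j'}]+x_j-1$, and linear terms can be expressed by unit clauses. Hence, up to an additive constant, F is the objective of a MAX 2-SAT instance with $n,t=O(k)$.

At the unit vector of a vertex $j\in V_0$, we have F = 0. A solution with $F>0$ must have $\sigma_0=\dots=\sigma_r=1$. Reaching it takes r flips outside $V_0$, so no flip is left for $V_0$. Thus a better neighbor exists exactly when j lies in an (r+1)-clique of positive weight. We visit all k unit vectors by 2-flip moves. □

The first algorithms for weighted cliques with such a running time were obtained only in [1]. This explains the use of Lemma 2.3(a) for general weights.

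## 5 Conclusion

For fixed $r\ge3$ and integer weights, we reduced the worst-case one-round time of the r-flip LS from $\tilde O((tl)^r)$ to $\tilde O(\min\{t^rl^{r-1},(tl)^{r-\varepsilon}\})$, and the expected time at a uniformly random solution to $\tilde O(t^{r-\varepsilon})$. For r = 2 we obtained $\tilde O(t^2l)$. The first implementation uses only search trees. The second relies on fast matrix algorithms, and its advantage is asymptotic. We leave open whether the two savings can be combined into $\tilde O(t^{r-\varepsilon}l^{r-1})$.
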